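# The Price of Fixed Weights in Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Gilboa, Samuelson and Schmeidler's model of induction, history-dependent weights on conjectures can always be replaced by fixed weights. We show that the replacement cannot in general preserve the mode of reasoning, and we measure the loss. Suppose a binary outcome is determined, without noise, by a checklist drawn from $m$ binary attributes. The best fixed weighting of cases and association rules makes $\tau^{m+o(m)}$ errors in the worst case, where $\tau$ is the golden ratio. Reweighting the same conjectures gives $O(m^2)$. For checklists of known length, and allowing lotteries over weightings, we find the minimax number of errors to within $O(m)$, as well as the value of each revision of the weights. For Gaussian linear laws and uniform iid attributes, we find the asymptotically optimal error rate of such agents at every horizon $2^{\rho m}$, $0<\rho<1$. With noisy outcomes, this last bound extends to a Bayesian who gives a little weight to each recent case. Her expected number of errors rises from $O(m^2)$ to at least $2^{m-o(m)}$.

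## 1 Introduction

A forecaster can learn by discarding conjectures that have failed. She can also learn by promoting those that have served her well. This paper asks how much she loses by doing only the first.

Consider a loan officer with two lists of attributes, $K$ and $J$. Past applicants who matched only $K$ repaid, and those who matched only $J$ defaulted. Today, for the first time, an applicant matches both. The useful evidence comes from applicants who matched neither. If they defaulted, $K$ looks like a list of requirements, and she should expect repayment. If they repaid, $J$ looks like a list of warning signs, and she should expect default. Thus more repayments in her files should make her *less* inclined to predict repayment.¹ An officer who gives fixed weights to analogies and to if-then rules cannot reason in this way.

Gilboa, Samuelson and Schmeidler [10], henceforth GSS, represent Bayesian, case-based and rule-based reasoning as weighted votes among unrefuted conjectures. Their Proposition 1 says that any history-dependent weights can be replaced by fixed ones without changing predictions. They then show that, with fixed weights and suitable assumptions, the relative weight of Bayesian conjectures vanishes (their Propositions 2 and 3). However, the proof of their Proposition 1 introduces new conjectures, each tailored to one history. To compare modes of reasoning, one would like a version in which cases remain cases and rules remain rules.

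No such version holds, even approximately. Fixed weights on cases and association rules make predictions *monotone* in past outcomes, and we determine what monotonicity costs in two environments.

In the first, the outcome is decided without noise by a checklist of $k$ out of $m$ attributes. The minimax expected number of errors of a monotone agent is

$$\frac12\sum_{j=0}^{k}\binom{m-k}{j}+O(m),$$

and it is attained by a lottery over two rule-based agents. For $m=100$ and $k=10$ this exceeds $2\times10^{12}$. An agent who reweights the same rules errs fewer than 1,800 times.

In the second, attributes are uniform and iid, and the outcome is the sign of a linear index with Gaussian coefficients. We find the asymptotically optimal learning curve of monotone agents. Here it is attained by a case-based agent. When outcomes are noisy, the curve also bounds an agent who starts from a good Bayesian prior but gives a little weight to each recent case. This turns the fragility results of GSS, which concern weights, into a statement about accuracy.

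The closest lower bounds we know concern particular algorithms. Khardon, Roth and Servedio [11] show that the perceptron run over all monotone conjunctions can make $2^{\Omega(m)}$ errors on a single conjunction. Langley and Iba [12] study how irrelevant attributes slow down nearest-neighbor prediction. Zavatone-Veth and Pehlevan [17] argue, by a statistical-physics calculation, that a kernel smoother with exponentially many observations shrinks a linear index by a constant factor. The same effect underlies our upper bound in Proposition 4. Our lower bounds hold for all monotone predictors, linear in the outcomes or not, and the main ones are matched by upper bounds. Within the GSS framework, Gayer and Gilboa [9] study the long-run weights of theories and analogies, whereas we count errors.

Sections 2 and 3 present the model, Section 4 the results, and Section 5 their limits. Longer proofs are in the Appendix.

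¹ This is an instance of "explaining away"; see Pearl [15].

## 2 The Framework

### 2.1 The Environment

In period $t=0,1,\dots$ the agent sees a characteristic $x_t\in X=\{-1,1\}^m$, where $m\ge2$, and predicts an outcome $y_t\in Y=\{-1,1\}$. The coordinates $x^1,\dots,x^m$ of $x$ are its *attributes*. The state space is $\Omega=(X\times Y)^\infty$. A history is

$$h_t=(x_0,y_0,\dots,x_{t-1},y_{t-1},x_t).$$

We write $[h_t]$ for the set of states extending $h_t$, and $[h_t,y]$ for those among them with $y_t=y$.

The data follow a *law* $f:X\to Y$, unknown to the agent. Until Section 4.3 there is no noise, so $y_t=f(x_t)$. Throughout, an *error* is a prediction different from $f(x_t)$.

### 2.2 Predictions

A *conjecture* is a measurable set $A\subset\Omega$. It is *unrefuted* at $h$ if $A\cap[h]\ne\varnothing$. Its *vote* is $v_A(h)=y$ if $\varnothing\neq A\cap[h]\subset[h,y]$, and $v_A(h)=0$ if this holds for neither outcome.

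A *credence function* $\varphi$ is a finite measure on the conjectures. We use the $\sigma$-algebra of GSS, under which single conjectures, votes and refutation are measurable. The agent predicts the sign of

$$D_\varphi(h)=\int v_A(h)\,d\varphi(A),$$

and tosses a fair coin if this is zero. Her weights are *fixed* if she uses the same $\varphi$ at all histories. Period $t$ is a *surprise* if $f(x_t)D_\varphi(h_t)\le0$. Errors occur only in surprises.

More generally, a *predictor* $p$ assigns to each history a probability $p(h)$ of predicting $1$. Let $p_\varphi$ be the predictor induced by $\varphi$.

### 2.3 Monotonicity

Write $h\le h'$ if the two histories have the same sequence of characteristics and $y_i\le y_i'$ in every past period. A predictor is *monotone* if $h\le h'$ implies $p(h)\le p(h')$. A conjecture is *monotone* if $h\le h'$ implies $v_A(h)\le v_A(h')$. These are countably many conditions, so the set of monotone conjectures is measurable.

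**Lemma 1** *If a fixed credence function $\varphi$ is carried by monotone conjectures, then $p_\varphi$ is monotone.*

**Proof.** $D_\varphi$ is an integral of monotone functions, and $p_\varphi$ is a nondecreasing function of $D_\varphi$. ■

An initial lottery over monotone predictors has the same expected errors as their average, which is also monotone.

## 3 Special Cases

### 3.1 Cases and Rules

For $i<t$ and $x,z\in X$, the *case-based conjecture* of GSS is

$$A_{i,t,x,z}=\{\omega: x_i=x,\ x_t=z,\ y_i=y_t\}.$$

For $C\subset X$ and $y\in Y$, the *association rule* "if $C$, then $y$" is

$$R_{C,y}=\{\omega: \text{for all } t,\ x_t\in C\Rightarrow y_t=y\}.$$

**Lemma 2** *Case-based conjectures and association rules are monotone.*

**Proof.** $A_{i,t,x,z}$ votes only in period $t$, and only if $x_i=x$ and $x_t=z$. Its vote is then $y_i$. The rule $R_{C,y}$ votes $y$ if $x_t\in C$ and every earlier period with $x_i\in C$ had outcome $y$. Otherwise it abstains. Raising past outcomes can therefore only add a vote for $1$ or remove a vote for $-1$. ■

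A *condition of length $k$* is a set $C=\{x:x^j=a^j\text{ for all }j\in K\}$ with $|K|=k$. There are $3^m$ conditions in all. When $C$ is a condition, we call its length the length of $R_{C,y}$. Our lower bounds allow arbitrary sets $C$, while our constructions use only conditions.

### 3.2 Theories

Call a conjecture a *theory* if it votes at every history at which it is unrefuted. The Bayesian conjectures $\{\omega\}$ are theories, and by Lemma 1 of GSS every prior is represented by a credence function on them. The functional rules $\{\omega:y_t=f(x_t)\text{ for all }t\}$ are also theories. The set of theories is measurable. Theories need not be monotone, and we return to them in Section 4.4.

## 4 The Price of Fixed Weights

### 4.1 Can Fixed Weights Learn a Checklist?

A *checklist of length $k$*, $1\le k\le m$, is a law that equals some outcome $y$ on a condition $C$ of length $k$ and equals $-y$ elsewhere. We denote it by $(C,y)$. Let

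$$N=N(m,k)=\sum_{j=0}^k\binom{m-k}{j}.$$

**Proposition 1** *Suppose there is no noise.*

*(i) Let each element of $X$ be presented once, in nondecreasing order of the number of positive attributes. Every monotone predictor makes at least $N/2$ expected errors under some checklist of length $k$.*

*(ii) For each $k$, a fair lottery over two fixed credence functions on association rules makes at most $N/2+2(m+1)$ expected errors, for every sequence of characteristics and every checklist of length $k$.*

*(iii) A single fixed credence function on association rules makes at most $N(m,k)+m+1$ errors, for every sequence, every $k$ and every checklist of length $k$.*

Part (i) holds even if the agent knows $k$ and the order of presentation. Its proof repeats the loan officer's dilemma, treating the two lists symmetrically. The agent in part (iii) follows Occam's razor: each rule outweighs all longer rules together.

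Recall the Fibonacci identity $F_{m+1}=\sum_j\binom{m-j}{j}$. Since $\binom{m-k}{j}\le\binom{m-j}{j}$ for $j\le k$, and $N(m,k)\ge\binom{m-k}{k}$, we have

$$F_{m+1}/m\le\max_kN(m,k)\le F_{m+1}.$$

Hence, over checklists of all lengths, the best fixed weighting of cases and association rules makes $\tau^{m+o(m)}$ expected errors in the worst case, where $\tau=(1+\sqrt5)/2$.

The same conjectures do far better when their weights may change. The next result translates two known algorithms into the model.²

**Proposition 2** *Suppose there is no noise. History-dependent weights on association rules can guarantee at most $(k+1)\log_2(2\cdot3^m)$ errors, for every sequence, every $k$ and every checklist of length $k$. History-dependent weights on case-based conjectures can guarantee at most $4km$.*

**Proof.** Give weight $1$ to each of the $2\cdot3^m$ rules built from conditions. After a surprise, double the weight of every rule that voted correctly. The weight added is at most the weight just refuted, so the total unrefuted weight never exceeds $2\cdot3^m$. Under the checklist $(C,y)$, the rule $R_{C,y}$ and the $k$ rules "if $x^j\ne a^j$, then $-y$" are never refuted. At least one of them is doubled at each surprise, and none can be doubled more than $\log_2(2\cdot3^m)$ times.

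For cases, give past period $i$ the weight $m+\langle x_i,x_t\rangle\ge0$ if it was a surprise, and zero otherwise. This is the perceptron with features $\psi(x)=(x,\sqrt m)$. Novikoff's theorem [14] bounds its surprises by $B\|u\|^2$ whenever $\|\psi(x)\|^2\le B$ and $f(x)\langle u,\psi(x)\rangle\ge1$ for all $x$. Take $B=2m$ and $u=y\,(a,-(k-1)/\sqrt m)$, with $a^j=0$ for $j\notin K$. Then $\|u\|^2\le2k$. ■

For large $m$, therefore, no fixed credence function on monotone conjectures reproduces the predictions of either agent, or comes close to their worst-case accuracy.

² The first is a form of Winnow for "specialists" (Littlestone [13], Blum [4], Freund, Schapire, Singer and Warmuth [8]). The second is the kernel perceptron of Aizerman, Braverman and Rozonoer [1].

### 4.2 Would Occasional Revision Suffice?

An agent might keep her weights most of the time and overhaul them on rare occasions. Let there be $n$ markets, each governed by its own checklist of length $k$. The characteristic now names the market as well as the $m$ attributes.

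A *revising agent* always uses some monotone predictor, but at any history she may replace it with any other. Her initial predictor, and the timing and content of her revisions, may depend on what she has observed and on private randomization.

**Proposition 3** *Suppose there is no noise, and fix $k$ and $0\le\nu\le n/2$. Consider revising agents whose expected number of revisions is at most $\nu$ for every sequence and every such law. The least worst-case expected number of errors among them lies between*

$$\left(\frac n2-\nu\right)N\qquad\text{and}\qquad\left(\frac n2-\nu\right)N+4n(m+1).$$

*The upper bound is attained using only association rules.*

Up to the term $4n(m+1)$, each revision saves exactly $N$ errors. This is so even though a revision may draw on the entire history.

### 4.3 The iid Case

Proposition 1 relies on an unfavorable order of presentation. We now remove that feature.

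**Assumption 1** *The $x_t$ are iid and uniform on $X$. The law is $f(x)=\operatorname{sgn}(\langle w,x\rangle+b)$, where $w^1,\dots,w^m,b$ are independent centered normal variables, drawn once and independently of the $x_t$. Each $w^j$ has variance $1/m$, and $b$ has variance $\sigma^2>0$. Independently across periods and of all else, $y_t=-f(x_t)$ with probability $\eta\in[0,1/2)$, and otherwise $y_t=f(x_t)$.*

Let $e_t(p)$ be the probability of an error in period $t$. With $H$ denoting binary entropy in bits, define, for $\gamma\in[0,1]$,

$$I(\gamma)=1-H\!\left(\frac{1+\gamma}{2}\right),\qquad L_\sigma(\gamma)=\frac1\pi\left(\arctan\frac1\sigma-\arctan\frac\gamma\sigma\right).$$

The function $I$ increases strictly from $0$ to $1$. Let $\gamma_\rho=I^{-1}(\rho)$. After $2^{\rho m}$ periods, this is approximately the correlation between the current characteristic and the most similar past one.

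**Proposition 4** *Let Assumption 1 hold.*

*(i) For every monotone $p$, every $t$ and every $\gamma\in[0,1)$,*

$$e_t(p)\ge L_\sigma(\gamma)\left(1-t\,2^{-I(\gamma)m}\right).$$

*(ii) Fix $\sigma$, $\eta$ and $\rho\in(0,1)$, and let $t=\lceil2^{\rho m}\rceil$. Then*

$$\lim_{m\to\infty}\ \inf_{p\text{ monotone}}e_t(p)=L_\sigma(\gamma_\rho)>0.$$

*The limit is attained by a fixed case-based credence function that depends only on $m$.*

*(iii) If $\sigma=1$, every monotone $p$ satisfies $\sum_te_t(p)\ge2^m/(\pi m)$.*

The agent needs the sign of $\langle w,x\rangle+b$. Her nearest cases reveal the sign of $\gamma_\rho\langle w,x\rangle+b$, which gives too much importance to the intercept. To correct this she would have to estimate the base rate from distant cases and *subtract* its effect. Monotonicity rules out the subtraction.

For example, with $m=100$ and $\sigma=1$, taking $\gamma=0.6$ in (i) gives an error probability above 7% in each of the first million periods. Taking $\sigma=\sqrt\gamma$ gives $L_\sigma(\gamma)=\frac12-\frac2\pi\arctan\sqrt\gamma$. Hence, in any given period $t=2^{o(m)}$, a monotone predictor errs with probability at least $\frac12-o(1)$ under some linear law. By (iii), even without noise, her total is within a factor $\pi m$ of the bound $2^m$ achieved by memorizing $X$.

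### 4.4 What Does a Tentative Bayesian Lose?

We now add theories. Consider a sequence of credence functions, one for each $m$.

**Assumption 2** *$\varphi$ is a fixed probability measure carried by monotone conjectures and theories.*

This allows any mixture of Bayesian conjectures, functional rules, association rules and the case-based conjectures of Section 3.1.

**Assumption 3** *There is a constant $c\ge1$, independent of $m$, such that $\varphi(\{A_{i,t,x,z}\})\ge2^{-m^c}t^{-c}$ for all $x,z$ and all $0\le i<t$ with $t-i\le m$.*

For instance, as in GSS, let case weights be proportional to $t^{-3}\beta^{t-i}s(x,z)$, with a fixed decay factor $\beta\in(0,1]$ and similarities in $[2^{-m},1]$. Assumption 3 then holds even if all cases together receive weight only $2^{-m}$.

**Proposition 5** *Let Assumption 1 hold with fixed $\sigma$ and fixed $\eta\in(0,1/2)$.*

*(i) Some purely Bayesian credence function satisfies $\sum_te_t\le2m^2/(1-2\eta)^2$.*

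*(ii) Let $\varphi$ satisfy Assumptions 2 and 3, and let $\varphi^\circ$ be its restriction to the monotone conjectures. For $t\ge m$,*

$$\Pr\big(p_\varphi(h_t)\ne p_{\varphi^\circ}(h_t)\big)\le2^{m^c}t^c(1-\eta)^t+(2\eta m)^{-1/2}.\tag{1}$$

*Consequently, for each $\rho\in(0,1)$, as $m\to\infty$,*

$$e_t(p_\varphi)\ge L_\sigma(\gamma_\rho)-o(1)\quad\text{uniformly for }m^{c+1}\le t\le2^{\rho m}.$$

*In particular, $\sum_te_t(p_\varphi)\ge2^{m-o(m)}$.*

Part (i) is a standard benchmark. Part (ii) applies to an agent who puts weight $1-2^{-m}$ on that very prior and the rest on cases. No choice of similarity function or of additional rules, within Assumptions 2 and 3, restores her accuracy.

A vanishing Bayesian weight would not by itself imply this, because a tiny Bayesian component could still break ties among the other conjectures. The second term in (1) bounds the probability of such near-ties.

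## 5 Concluding Remarks

### 5.1 Learning the Weights

The bounds hold for every nonnegative similarity function chosen in advance, including one that varies with calendar time. They need not hold when similarity is estimated from outcomes, as in the second-order induction of Argenziano and Gilboa [2]. In the environments studied here, a case-based agent can avoid exponentially many errors only if her weights respond to past outcomes.

### 5.2 Other Conjectures

Some restriction on conjectures is necessary, by Proposition 1 of GSS. Noise is also necessary in Proposition 5(ii). Without it, an agent who puts nearly all her weight equally on the functional rules of a finite class $\mathcal F$ containing the truth makes $O(\log|\mathcal F|)$ errors, by the usual halving argument.

Intersections of several rules, and analogies between sequences of outcomes, need be neither monotone nor theories. Our results do not cover them. We do not know whether fixed weights on intersections of boundedly many rules can learn every small decision tree with polynomially many errors.

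## 6 Appendix: Proofs

### 6.1 Proof of Proposition 1

**Part (i).** We count pairs of histories on which the correct predictions violate monotonicity, a device familiar from property testing (Fischer et al. [7]).

Let $S(x)=\{j:x^j=1\}$. For a $k$-set $K$, let $f_K(x)=1$ if $K\subset S(x)$, and $f_K(x)=-1$ otherwise. Call the $2\binom mk$ laws $\pm f_K$ *plain*. Call $x$ *critical* for $\pm f_K$ if $K\subset S(x)$ and $|S(x)|\le2k$. Each plain law has exactly $N$ critical characteristics. Let $\epsilon(f,x)$ be the probability of an error when $x$ is presented and the law is $f$.

Fix $x$ with $k\le|S(x)|\le2k$. Take $k$-sets $K,J$, not necessarily distinct, with $K\cup J=S(x)$. No $z$ presented before $x$ has $S(z)\supset S(x)$. So $f_K(z)$ and $f_J(z)$ are not both $1$, that is, $f_K(z)\le-f_J(z)$.

Let $h$ and $h'$ be the histories ending in $x$ under $f_K$ and $-f_J$. We have shown that $h\le h'$. The correct prediction is $1$ at $h$ and $-1$ at $h'$. Therefore

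$$\epsilon(f_K,x)+\epsilon(-f_J,x)=1-p(h)+p(h')\ge1.$$

Draw $(K,J)$ uniformly among such pairs. By symmetry, each of $K$ and $J$ is uniform on the $k$-subsets of $S(x)$. Averaging gives

$$\sum_{K\subset S(x),\,|K|=k}\big[\epsilon(f_K,x)+\epsilon(-f_K,x)\big]\ge\binom{|S(x)|}{k}.$$

Sum over all such $x$. The right side counts the pairs $(K,x)$ with $x$ critical for $f_K$, and so totals $\binom mkN$. Dividing by $2\binom mk$, we find that for a uniformly drawn plain law,

$$\mathbb E[\text{errors at critical characteristics}]\ge N/2.\tag{2}$$

This proves (i).

The upper bounds use a dimension count of a standard kind (see Babai and Frankl [3]).

**Lemma 3** *Fix a state, an outcome $y$, and a condition $Q$ that leaves $d$ attributes free. There are at most $\sum_{j\le r}\binom dj$ periods in which $x_t\in Q$, $y_t=y$, and some rule of length at most $r$ votes for $-y$.*

**Proof.** Let $t_1<t_2<\cdots$ be these periods, and let $C_b$ be the condition of such a rule in period $t_b$. Then $x_{t_b}\in C_b$. For $a<b$ we have $x_{t_a}\notin C_b$, since otherwise the rule would already be refuted. The matrix $(\mathbf 1_{C_b}(x_{t_a}))$ is thus triangular with unit diagonal. So the restrictions of the functions $\mathbf 1_{C_b}$ to $Q$ are linearly independent. Each is a multilinear polynomial of degree at most $r$ in $d$ variables, and the space of these has the stated dimension. ■

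**Part (iii).** Give each rule of length $j$ the weight $(2\cdot3^m)^{-j}$. It then outweighs all longer rules together. Let the law be $(C,y)$, of length $k$.

If $x_t\in C$, the true rule $R_{C,y}$ votes. A surprise then requires a rule of length at most $k$ to vote for $-y$. By Lemma 3 with $Q=C$, this happens at most $N$ times.

If $x_t\notin C$, a true rule of length $1$ votes. A surprise then requires a rule of length at most $1$ to vote for $y$. By Lemma 3 with $Q=X$, this happens at most $m+1$ times.

**Part (ii).** For each $y^*\in Y$ we construct $\varphi_{y^*}$ such that, under any checklist $(C,y)$ of length $k$,

$$\#\text{surprises}\le\begin{cases}2(m+1)&\text{if }y^*=y,\\ N+m+1&\text{if }y^*\ne y.\end{cases}\tag{3}$$

For $k=1$ we have $N=m$, and the credence function of (iii) will do. For $k\ge2$ use three tiers of positive weights, with each rule outweighing all lower tiers together. The top tier contains all rules of length $1$. The middle tier contains the rules of length $k$ that name $y^*$, and the bottom tier those that name $-y^*$.

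Off $C$ there are at most $m+1$ surprises, as above. On $C$ the true rule has positive weight, so a surprise requires an opposing vote, and Lemma 3 allows at most $N$ such periods. If $y^*=y$, an opposing vote must come from the top tier, and Lemma 3 allows at most $m+1$. This proves (3). Drawing $y^*$ by a fair coin proves (ii). ■

### 6.2 Proof of Proposition 3

*Lower bound.* Present the markets one after another, each in the order of Proposition 1(i). Draw their laws independently and uniformly from the plain laws. Realize the predictions by independent uniform variables $u_t\in[0,1]$: a predictor $p$ predicts $1$ if and only if $u_t<p(h_t)$.

Fix a market, and let $p$ be the predictor in force just before it opens. Condition on everything up to that point. The market's law and its variables $u_t$ keep their distributions, and $p$ is monotone in the market's outcomes. Let $Z$ be the number of errors that $p$ would make, if never replaced, at the market's critical characteristics. Then $Z\le N$, and $\mathbb EZ\ge N/2$ by (2).

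The agent's actual errors in this market number at least

$$Z-N\cdot\mathbf 1\{\text{she revises during this market}\}.$$

Summing over markets and taking expectations gives at least $nN/2-\nu N$ errors on average over laws, and hence under some law.

*Upper bound.* Use rules whose antecedents also name the market, so that markets do not interact. In each market draw $y^*$ by a fair coin and start with $\varphi_{y^*}$. Independently, with probability $\theta=2\nu/n$, plan to switch to $\varphi_{-y^*}$ after surprise number $2m+3$ in that market.

By (3), a switch can occur only if $y^*\ne y$. So the expected number of revisions is at most $n\theta/2=\nu$. Again by (3), the errors in a market number at most:

- $2(m+1)$, if $y^*=y$;
- $(2m+3)+2(m+1)$, if $y^*\ne y$ and a switch is planned;
- $N+m+1$, in the remaining case, which has probability $(1-\theta)/2$.

Their expectation is at most $(1-\theta)N/2+4(m+1)$. Multiplying by $n$ completes the proof. ■

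### 6.3 Proof of Proposition 4

We represent the noise as follows. Each period is, independently, a *coin period* with probability $2\eta$. The outcome is a fair coin in coin periods and is $f(x_t)$ in the others. Set $\operatorname{sgn}0=1$, and write

$$x=x_t,\qquad\ell(z)=\langle w,z\rangle+b,\qquad g=\langle w,x\rangle,\qquad w^\perp=w-gx/m.$$

Given the characteristics, $g$ is standard normal, and $g$, $b$, $w^\perp$ are independent. For $\gamma\in[0,1)$ let

$$U=\gamma g+b,\qquad V=\ell(x)=g+b.$$

These are the inner products of the standard normal vector $(g,b/\sigma)$ with $(\gamma,\sigma)$ and $(1,\sigma)$. The probability that their signs differ is the angle between these two vectors divided by $\pi$. Thus

$$\Pr(\operatorname{sgn}U\ne\operatorname{sgn}V)=L_\sigma(\gamma).\tag{4}$$

**Part (i).** Condition on the characteristics, the coin periods and the coins. Suppose that $r_i:=\langle x_i,x\rangle/m\le\gamma$ for all $i<t$. We claim that the conditional probability of an error is at least $L_\sigma(\gamma)$.

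Condition further on $(w^\perp,U)$, so that only $g$ varies. Then

$$\ell(x_i)=\langle w^\perp,x_i\rangle+U-(\gamma-r_i)g,\qquad V=U+(1-\gamma)g.$$

Every past outcome is nonincreasing in $g$, and hence so is $p(h_t)$. But $V$ is strictly increasing in $g$. Let $a$ be the value of $p(h_t)$ at the $g$ for which $V=0$. Then $p(h_t)\le a$ when $V>0$, and $p(h_t)\ge a$ when $V<0$. Since $w^\perp$ is independent of $(U,V)$, the error probability is at least

$$(1-a)\Pr(V>0\mid U)+a\Pr(V<0\mid U)\ \ge\ \min\{\Pr(V>0\mid U),\Pr(V<0\mid U)\}.$$

Because $\operatorname{Cov}(U,V)=\gamma+\sigma^2>0$, the distribution of $V$ given $U$ is normal with a mean of the same sign as $U$. The minimum therefore equals $\Pr(\operatorname{sgn}V\ne\operatorname{sgn}U\mid U)$. Taking expectations and using (4) proves the claim.

Chernoff's bound gives $\Pr(r_i\ge\gamma)\le2^{-I(\gamma)m}$. A union bound over $i<t$ proves (i).

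**Part (iii).** If $x_t$ has not appeared before, then $r_i\le1-2/m$ for all $i<t$. By the claim, the conditional error probability is at least

$$L_1(1-2/m)=\frac1\pi\int_{1-2/m}^1\frac{du}{1+u^2}\ge\frac1{\pi m}.$$

Almost surely there are exactly $2^m$ such periods, which proves (iii).

**Part (ii).** For the lower bound, apply (i) with $\gamma>\gamma_\rho$, let $m\to\infty$, and then let $\gamma\downarrow\gamma_\rho$.

For the upper bound set $\gamma=\gamma_\rho$. For $t\ge m$, let $d(t)$ be the least $d$ with $t\Pr(\mathrm{Bin}(m,\frac12)\le d)\ge m$. For $t<m$, let $d(t)=m$. Give $A_{i,t,x,z}$ weight $t^{-3}$ if $x$ and $z$ differ in at most $d(t)$ attributes, and zero otherwise. The total weight is finite. The agent follows the majority of the past outcomes in the Hamming ball of radius $d(t)$ around $x$.

*Step 1: geometry of the ball.* Take $t=\lceil2^{\rho m}\rceil$. For each $u\in(0,1)$ we have the standard estimate

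$$\Pr\big(\mathrm{Bin}(m,\tfrac12)\le m(1-u)/2\big)=2^{-I(u)m+o(m)}.$$

Hence $1-2d(t)/m\to\gamma$.

Let $z,z'$ be independent uniform points of the ball. Always $\langle z,x\rangle/m\ge1-2d(t)/m$. The ball has probability at least $m/t$, so for $u\in(\gamma,1)$,

$$\Pr(\langle z,x\rangle/m\ge u)\le2^{-I(u)m}\,t/m\to0.$$

Thus $\langle z,x\rangle/m\to\gamma$ in probability, and likewise for $z'$.

Given their distances $j,j'$ from $x$, the sets of attributes in which $z$ and $z'$ differ from $x$ are independent uniform sets of these sizes. Their overlap is hypergeometric, with mean $jj'/m$ and variance at most $m$. Since $\langle z,z'\rangle$ equals $m-2j-2j'$ plus four times the overlap, $\langle z,z'\rangle/m\to\gamma^2$ in probability.

*Step 2: the average of $f$ over the ball.* Given $(x,z,z')$, the vector $(\ell(z),\ell(z'),U)$ is centered normal. By Step 1, its covariance matrix converges in probability to that of

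$$\big(U+\sqrt{1-\gamma^2}\,\xi,\ \ U+\sqrt{1-\gamma^2}\,\xi',\ \ U\big),$$

where $\xi,\xi'$ are standard normal and $\xi,\xi',U$ are independent. Let $G(u)=\mathbb E\operatorname{sgn}(u+\sqrt{1-\gamma^2}\,\xi)$. This function is continuous and has the sign of $u$.

Let $\mu$ be the average of $f$ over the ball. Then

$$\mathbb E(\mu-G(U))^2=\mathbb E\big[(\operatorname{sgn}\ell(z)-G(U))(\operatorname{sgn}\ell(z')-G(U))\big]\to0.$$

Indeed, the integrand is bounded and is almost everywhere continuous under the limiting distribution. Under that distribution, given $U$, its two factors are independent with mean zero.

*Step 3: the majority.* The number of past cases in the ball is binomial with mean at least $m$, so it tends to infinity in probability. Given this number, $x$ and $f$, their outcomes are iid with mean $(1-2\eta)\mu$. By Chebyshev's inequality and Step 2, their average minus $(1-2\eta)G(U)$ tends to zero in probability.

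The distribution of $U$ is atomless and does not depend on $m$. So the prediction equals $\operatorname{sgn}U$ with probability tending to one, and (4) gives $e_t\to L_\sigma(\gamma_\rho)$. ■

### 6.4 Proof of Proposition 5

**Part (i).** The argument is Solomonoff's [16]. Let $\mathcal F$ be the set of sign patterns of affine functions that vanish nowhere on $X$. Almost surely $f\in\mathcal F$. By Cover's counting bound [5],

$$|\mathcal F|\le2\sum_{j=0}^m\binom{2^m-1}{j}\le2^{m^2+1},$$

so $\ln|\mathcal F|\le m^2$ for $m\ge2$. Take the prior that draws a law uniformly from $\mathcal F$ and then generates characteristics and noise as in Assumption 1.

Fix the true $f\in\mathcal F$. The prior gives every finite history at least $1/|\mathcal F|$ times its true probability. By the chain rule, the expected relative entropies of the true next-outcome distributions from the predicted ones sum to at most $\ln|\mathcal F|$.

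Whenever an error is possible, the agent gives the outcome $f(x_t)$ probability at most $1/2$, while its true probability is $1-\eta$. By Pinsker's inequality, the relative entropy is then at least $(1-2\eta)^2/2$. Part (i) follows.

**Part (ii).** Let $\delta=2^{-m^c}t^{-c}$, and let $W_t$ be the weight of the theories unrefuted at $h_t$. By Assumption 2,

$$|D_\varphi(h_t)-D_{\varphi^\circ}(h_t)|\le W_t.$$

So the two predictors agree unless $W_t\ge\delta$ or $|D_{\varphi^\circ}(h_t)|<\delta$.

An unrefuted theory names one outcome and survives only if that outcome occurs. Given the law and the history, each outcome has probability at most $1-\eta$. Hence $\mathbb EW_t\le(1-\eta)^t$, and Markov's inequality gives $\Pr(W_t\ge\delta)\le(1-\eta)^t/\delta$.

For the second event we use Erdős's antichain argument [6]. Let $q$ be the number of coin periods among $t-m,\dots,t-1$. Condition on everything except the values of these $q$ coins. Raising the coin of period $i$ changes the vote of $A_{i,t,x_i,x_t}$ from $-1$ to $1$, and lowers the vote of no monotone conjecture. By Assumption 3, it raises $D_{\varphi^\circ}(h_t)$ by at least $2\delta$.

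The coin vectors with $|D_{\varphi^\circ}(h_t)|<\delta$ therefore form an antichain in $\{-1,1\}^q$. By Sperner's theorem, an antichain has at most $\binom q{\lfloor q/2\rfloor}$ elements. Its probability is thus at most

$$2^{-q}\binom q{\lfloor q/2\rfloor}\le(q+1)^{-1/2}.$$

Since $q\sim\mathrm{Bin}(m,2\eta)$, we have $\mathbb E[1/(q+1)]\le1/(2\eta(m+1))$. Jensen's inequality then gives $\Pr(|D_{\varphi^\circ}(h_t)|<\delta)\le(2\eta m)^{-1/2}$. This proves (1).

For $t\ge m^{c+1}$, the first term of (1) is at most $2^{t/m}t^c(1-\eta)^t$. This tends to zero uniformly in such $t$ as $m\to\infty$. By Lemma 1, $p_{\varphi^\circ}$ is monotone. For any $\gamma\in(\gamma_\rho,1)$, Proposition 4(i) and (1) now give $e_t(p_\varphi)\ge L_\sigma(\gamma)-o(1)$, uniformly for $m^{c+1}\le t\le2^{\rho m}$. Letting $\gamma\downarrow\gamma_\rho$ gives the stated bound.

Summing over these periods gives at least $(L_\sigma(\gamma_\rho)-o(1))\,2^{\rho m}$ expected errors. As $\rho<1$ is arbitrary, the total is at least $2^{m-o(m)}$. ■
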